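\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwPromise}{Promise}
\SetKwInput{KwOutput}{Output}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\FS}{F_{\mathcal S}}
\newcommand{\proj}[1]{\ket{#1}\!\!\bra{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\weyl}{Weyl}
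\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Stabilizer Estimation Without Adaptivity\\ or Without Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given copies of an $n$-qubit state that has fidelity at least $\tau$ with some stabilizer state, we seek a stabilizer state whose fidelity is within $\eps$ of the best possible. For pure inputs, Grewal, Iyer, Kretschmer, and Liang achieved this with $O(n/(\eps^2\tau^4))$ copies and $\exp(O(n/\tau^4))/\eps^2$ time. Chen, Gong, Ye, and Zhang made the time polynomial in $n$, using adaptive two-copy measurements on a number of copies quasipolynomial in $1/\tau$. We prove the following for arbitrary mixed inputs.
\begin{itemize}
\item There is a fully \emph{non-adaptive} algorithm that uses $O(n/\tau^2+\log^2(2/\tau)/\eps^2)$ copies and $(n^3/\eps^2)\,(2/\tau)^{O(\log(2/\tau))}$ time. It makes only Bell measurements and single-copy Clifford measurements.
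\item The term $n/\tau^2$ is optimal for non-adaptive two-copy measurements. With no promise on the input, the copy complexity in this model is $\Theta(n/\eps^2)$ for $2^{-\sqrt n}\le\eps\le1/3$.
\item For every constant $\tau>0$, adaptive \emph{single-copy} Clifford measurements solve the problem in time $2^{O(\sqrt{n\log n})}/\eps^2$. Subexponential time was previously known only for $\tau>\sqrt{2/3}$.
\item For all constants $\tau,c>0$, a quantum memory of $cn$ qubits suffices for polynomial time.
\end{itemize}
All of the algorithms recover a subspace from Bell samples that are mostly outliers. The first uses commutation relations, and the others use derivatives of low-degree polynomials.
\end{abstract}

\section{Introduction}

A state prepared in the laboratory is never exactly a stabilizer state, so a useful learner should compete with the best stabilizer approximation to whatever state it receives. The quality of that approximation is the \emph{stabilizer fidelity} $\FS(\rho)\coloneqq\max_\phi\braket{\phi|\rho|\phi}$, where the maximum is over pure stabilizer states.

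\begin{definition}[Stabilizer state approximation]
Let $\tau,\eps\in(0,1]$. An algorithm solves \emph{$(\tau,\eps)$-approximation} if, given copies of any $n$-qubit state $\rho$ with $\FS(\rho)\ge\tau$, it outputs with probability at least $0.9$ a stabilizer state $\ket\phi$ with $\braket{\phi|\rho|\phi}\ge\FS(\rho)-\eps$.
\end{definition}

The task is also known as proper agnostic tomography of stabilizer states. Building on Montanaro's learner for exact stabilizer states \cite{Mon17}, Grewal, Iyer, Kretschmer, and Liang \cite[Theorem 1.3]{GIKL} solved it for pure inputs by listing the maximal cliques in the commutation graph of Bell difference samples. Their measurements are all fixed in advance, but the clique search takes exponential time. They also gave a polynomial-time algorithm for $\tau>\cos^2(\pi/8)$.

Chen, Gong, Ye, and Zhang \cite{CGYZ} removed the exponential dependence on $n$ by \emph{stabilizer bootstrapping}. They guess a stabilizer, postselect all later copies on it, and repeat. To our knowledge this remains the fastest algorithm for general $\tau$. Arunachalam, Dutt, Grewal, and Gupte \cite{ADGG} recently obtained fully polynomial time for two relaxations on pure inputs: finding a stabilizer state of fidelity $\tau^{O(1)}$, and reaching fidelity $\FS-\eps$ with an output that need not be a stabilizer state.

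Bootstrapping has three costs. Its copy complexity is quasipolynomial in $1/\tau$. Its measurements depend on earlier outcomes. Finally, it stores an entire copy of the state in order to measure it jointly with the next. Chen et al.\ ask whether single-copy measurements could be used instead \cite[Section 1.3]{CGYZ}. Bittel, Eisert, Gong, Mele, and Schatzki \cite[Theorem III.1]{BEGMS} showed that they can when $\tau>\sqrt{2/3}\approx0.816$.

We remove the first two costs together, and we show separately how to remove the third at any constant fidelity in subexponential time.

\subsection{Our Results}

\subsubsection*{Optimal Non-Adaptive Approximation}

An algorithm is \emph{non-adaptive} if it chooses all of its measurements, possibly at random, before seeing any outcome.

\begin{theorem}[Informal version of Theorems \ref{thm:main} and \ref{thm:lower}]\label{thm:intro-main}
There is a non-adaptive algorithm for $(\tau,\eps)$-approximation that measures at most two copies at a time and uses
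\[
O\left(\frac n{\tau^2}+\frac{\log^2(2/\tau)}{\eps^2}\right)\text{ copies}\qquad\text{and}\qquad \frac{n^3}{\eps^2}\left(\frac2\tau\right)^{O(\log(2/\tau))}\text{ time.}
\]
If $\eps<\tau/2$, every non-adaptive algorithm that measures at most two copies at a time needs $\Omega(n/\tau^2)$ copies, whatever its running time.
\end{theorem}

This improves both bounds of \cite[Theorem 1.3]{GIKL} within the same measurement model. Compared with \cite{CGYZ}, it lowers the coefficient of $n$ in the copy complexity from $(1/\tau)^{O(\log(1/\tau))}$ to $O(1/\tau^2)$, and it needs no adaptivity.

Taking $\tau=\eps$ removes the promise on $\rho$ and also estimates $\FS(\rho)$ to within $\eps$ (Corollary \ref{cor:free}). For $2^{-\sqrt n}\le\eps\le1/3$, the resulting bounds compare as follows.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lllll}
\hline
 & Copies & Time & Adaptive & Inputs\\
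\hline
\cite{GIKL} & $O(n/\eps^6)$ & $\exp(O(n/\eps^4))$ & no & pure\\
\cite{CGYZ} & $n(1/\eps)^{O(\log(1/\eps))}$ & $n^3(1/\eps)^{O(\log(1/\eps))}$ & yes & mixed\\
This work & $\Theta(n/\eps^2)$ & $n^3(1/\eps)^{O(\log(1/\eps))}$ & no & mixed\\
\hline
\end{tabular}
\end{center}

\subsubsection*{Approximation With Little or No Quantum Memory}

An algorithm has \emph{$k$ qubits of memory} if it receives copies one at a time and retains at most $k$ qubits, along with any classical data, between copies. Bell sampling uses $k=n$, and $k=0$ means adaptive single-copy measurements.

\begin{theorem}[Informal version of Theorem \ref{thm:memory}]\label{thm:intro-memory}
Fix any constant $\tau>0$. Using only Clifford gates and computational basis measurements, $(\tau,\eps)$-approximation can be solved
\begin{enumerate}
\item with no quantum memory, in time $2^{O(\sqrt{n\log n})}/\eps^2$;
\item with $1\le k\le n$ qubits of memory, in time $n^{O(n/k)}/\eps^2$.
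\end{enumerate}
\end{theorem}

For $\tau<\sqrt{2/3}$ we know of no earlier single-copy bound better than $2^{O(n)}$, which follows from full tomography and classical postprocessing. The first part is therefore a partial answer to the question of \cite{CGYZ}. It holds at every constant fidelity, but its time and copy complexities are not polynomial. The second part gives polynomial time once any constant fraction of a copy can be stored.

\subsection{Our Techniques}

Let $\ket\phi$ be a closest stabilizer state and $S$ its unsigned stabilizer group. The key lemma of \cite[Section 5.1]{GIKL}, extended to mixed states in \cite{CGYZ}, says that Bell difference samples are spread over $S$. We adapt its proof to plain Bell samples. Some coset $A$ of $S$ has mass at least $\tau^2$, and each half of $A$ cut out by a linear equation has mass at least $\tau^2/4$.

\paragraph{Finding the Clique}
After a shift, the samples in $A$ form a clique in the commutation graph. A standard device for planted cliques is to guess a few vertices and pass to their common neighborhood \cite{AKS98}. The difficulty here is that an outlier may commute with nearly all of the clique. However, the Bell distribution has bounded density on $A$, so Chang's lemma \cite{Cha02,IMR14} confines such outliers to $O(\log(2/\tau))$ dimensions modulo $S$. Hence $O(\log(2/\tau))$ well-chosen vertices remove almost all of the outlier mass, and a degree test then classifies every sample. All guesses reuse the same data.

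\paragraph{Recovering the Signs}
Bell samples do not reveal the signs of the stabilizers, and we must measure these before we know $S$. We follow a scheme from sparse recovery \cite{GLPS12}: isolate a heavy item by hashing, then read off its name through an error-correcting code. We show that a random isotropic subspace and $O(n)$ of its hyperplanes implement this scheme in a stabilizer basis that is chosen afterwards.

\paragraph{Saving Memory}
With limited memory we see only part of each Bell sample, and commutation relations are lost. What remains resembles learning a subspace with noise \cite{DKL09}, but with arbitrary outliers. If the subspace has codimension $r$, we find a linear form vanishing on it in time $n^{O(n/r)}$. To do so, we compute the polynomials of degree $O(n/r)$ that vanish on all samples, outliers included, and differentiate them along further samples. Low-degree lifting was applied to mixtures of two binary subspaces in \cite{CDV21}, and differentiating vanishing polynomials is the idea behind generalized PCA over the reals \cite{VMS05}.

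A memory of $k$ qubits guarantees $r\ge k$. Without memory, we take $r$ steps of the random walk of \cite{BEGMS}. At low fidelity this walk can drift the wrong way, but all $r$ steps succeed with probability $2^{-O(r)}$. The two costs balance at $r\approx\sqrt{n\log n}$. To pass from one stabilizer to all of them, we use a variant of the postselection argument of \cite{CGYZ}.

\section{Preliminaries}

We write $\log$ for the base-$2$ logarithm. For $x=(a,b)\in\F_2^{2n}$, the Weyl operator is the Hermitian Pauli $W_x=i^{a\cdot b}X^aZ^b$. The symplectic product $[(a,b),(a',b')]=a\cdot b'+a'\cdot b$ is $0$ when the corresponding operators commute and $1$ otherwise. Complements $T^\perp$ refer to this product. A subspace is \emph{isotropic} if $T\subseteq T^\perp$ and \emph{Lagrangian} if $T=T^\perp$.

For a stabilizer state, $S=\weyl(\ket\phi)\coloneqq\{x:W_x\ket\phi=\pm\ket\phi\}$ is Lagrangian. The states $W_u\ket\phi$, for $u\in\F_2^{2n}/S$, form an orthonormal basis that we call the \emph{$S$-basis}. A Clifford unitary $C$ acts on labels by $CW_xC^\dagger=\pm W_{C(x)}$. Any $j$-dimensional isotropic subspace can be mapped to the $Z$-strings on the last $j$ qubits by a Clifford circuit of size $O(n^2)$, computable in time $O(n^3)$.

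\emph{Bell sampling} measures $\rho\otimes\rho$ in the basis $\ket{W_x}\coloneqq(W_x\otimes I)\,2^{-n/2}\sum_z\ket{z,z}$. Its outcome distribution is
\begin{equation}\label{eq:bell}
t(x)\coloneqq\braket{W_x|\rho\otimes\rho|W_x}=2^{-n}\tr(W_x\rho W_x\rho^{\mathsf T})\le2^{-n}.
\end{equation}

\begin{fact}\label{fact:covariance}
Replacing $\rho$ by $C\rho C^\dagger$, for a Clifford $C$, relabels the Bell outcomes by $x\mapsto C(x)+x_C$, where $x_C$ depends only on $C$.
\end{fact}
\begin{proof}
Let $\pi(a,b)=a\cdot b$. Up to phase, $\ket{W_x}$ is the unique state on which each $W_u\otimes W_u$ has eigenvalue $(-1)^{[x,u]+\pi(u)}$. Conjugation by $C\otimes C$ sends $W_u\otimes W_u$ to $W_{C(u)}\otimes W_{C(u)}$. Thus $C\otimes C$ sends $\ket{W_x}$ to a multiple of $\ket{W_{x'}}$, where $[x'+C(x),C(u)]=\pi(u)+\pi(C(u))$ for all $u$. This determines $x'+C(x)$ independently of $x$.
\end{proof}

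We use the following two results as black boxes.

\begin{fact}[Classical shadows \cite{HKP20}]\label{fact:shadows}
Apply a uniformly random Clifford $U$ to a $q$-qubit state $\sigma$ and measure in the computational basis, obtaining $z$.
\begin{enumerate}
\item For a traceless Hermitian $O$, the variable $(2^q+1)\braket{z|UOU^\dagger|z}$ has mean $\tr(O\sigma)$ and second moment at most $3\tr(O^2)$.
\item Given $K$ stabilizer states chosen independently of the data, $m=O(\log(2K)/\eps^2)$ such measurements estimate all $K$ fidelities with $\sigma$ to within $\eps/2$, with probability at least $0.99$. This takes time $O(Kmq^3)$.
\end{enumerate}
\end{fact}

\begin{fact}[Good linear codes \cite{Jus72}]\label{fact:code}
There is a constant $c_0>0$ such that, for every $q\ge1$, there are nonzero $g_1,\dots,g_J\in\F_2^q$ with $J=O(q)$ for which any $w\in\F_2^q$ can be recovered from $(w\cdot g_1,\dots,w\cdot g_J)$ despite $c_0J$ errors. Construction and decoding take time $O(q^3)$.
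\end{fact}

To obtain every length $q$, pad the message with zeros and delete any coordinates that become identically zero.

\section{On the Bell Distribution}

In this section $\ket\phi$ is a fixed stabilizer state with $\braket{\phi|\rho|\phi}=\FS(\rho)\ge\tau$. Here and below,
\[
S\coloneqq\weyl(\ket\phi),\qquad \gamma\coloneqq\tau^2/4,\qquad L\coloneqq\lceil\log(2/\tau)\rceil.
\]

\begin{lemma}\label{lem:coset}
There is a coset $A$ of $S$ with $t(A)\ge\tau^2$ such that, for all $u\notin S$ and $c\in\F_2$,
\[
t(\{x\in A:[x,u]=c\})\ge\gamma.
\]
\end{lemma}
\begin{proof}
By Fact \ref{fact:covariance} we may assume that $\ket\phi=\ket{0^n}$. Take $A=S=0^n\times\F_2^n$. Then
\[
t(0,b)=2^{-n}\sum_{z,z'}(-1)^{b\cdot(z+z')}\rho_{zz'}^2,
\]
so $t(A)=\sum_z\rho_{zz}^2\ge\tau^2$. Write $u=(a,a')$ with $a\ne0$. Since $[(0,b),u]=a\cdot b$, the mass in question equals
\[
\frac12\sum_{\{z,z'\}\,:\,z+z'=a}\left(\rho_{zz}^2+\rho_{z'z'}^2+2(-1)^c\re(\rho_{zz'}^2)\right),
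\]
where the sum is over unordered pairs. Each term is nonnegative because $|\rho_{zz'}|^2\le\rho_{zz}\rho_{z'z'}$.

For the pair $\{0,a\}$, put $f=\rho_{00}$, $g=\rho_{aa}$, and $h=\rho_{0a}$. The stabilizer state $(\ket{0^n}+i^j\ket a)/\sqrt2$ has fidelity $(f+g)/2+\re(i^jh)$, which is at most $f$ for every $j$. Hence $|\re h|$ and $|\im h|$ are at most $(f-g)/2$, and $|\re(h^2)|\le(f-g)^2/4$. This pair alone contributes at least
\[
\frac12\left(f^2+g^2-\frac{(f-g)^2}2\right)=\frac{(f+g)^2}4\ge\gamma.\qedhere
\]
\end{proof}

Let $\nu$ be $t$ conditioned on $A$. By (\ref{eq:bell}), $\nu(x)\le2^{-n}/\tau^2$. Define $\bias(u)\coloneqq|\E_{x\sim\nu}(-1)^{[x,u]}|$, which depends only on $u+S$. The next lemma is an instance of Chang's lemma, with the entropy proof of \cite{IMR14}.

\begin{lemma}\label{lem:chang}
Let $U$ be the span of $\{u:\bias(u)>1/2\}$. Then $S\subseteq U$ and $\dim(U/S)\le11L$.
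\end{lemma}
\begin{proof}
Elements of $S$ have bias $1$. Choose a basis $u_1,\dots,u_j$ of $U/S$ consisting of elements of bias more than $1/2$, and extend it to a basis $u_1,\dots,u_n$ of $\F_2^{2n}/S$. The bits $[x,u_i]$ determine $x\in A$. Under $\nu$, each of the first $j$ bits has entropy at most that of a coin with heads probability $1/4$, which is below $0.812$. The entropy of $\nu$ is at least $n-2L$. Subadditivity gives $n-2L\le n-0.188j$, so $j\le11L$.
\end{proof}

The remaining two lemmas are needed only in Section \ref{sec:memory}.

\begin{lemma}\label{lem:smooth}
There are an even integer $\ell$ and a number $\alpha\in(0,1)$, depending only on $\tau$, such that the sum of $\ell$ independent Bell samples equals each $s\in S$ with probability at least $\alpha2^{-n}$.
\end{lemma}
\begin{proof}
With probability at least $\tau^{2\ell}$, all the samples lie in $A$. Conditioned on this, their sum lies in $S$, and by Fourier inversion it equals $s$ with probability
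\[
2^{-n}\sum_{u\in\F_2^{2n}/S}(-1)^{[s,u]}\bias(u)^\ell.
\]
Lemma \ref{lem:coset} gives $\bias(u)\le1-2\gamma$ for $u\notin S$. Parseval's identity gives $\sum_u\bias(u)^2=2^n\sum_x\nu(x)^2\le\tau^{-2}$. So the nontrivial terms of the sum have total absolute value at most $\tau^{-2}(1-2\gamma)^{\ell-2}$. This is at most $1/2$ for some even $\ell=O(L/\tau^2)$. Take $\alpha=\tau^{2\ell}/2$.
\end{proof}

\begin{lemma}\label{lem:light}
Let $\sigma$ be positive semidefinite, and let $\ket\varphi$ maximize $\braket{\varphi|\sigma|\varphi}$ over stabilizer states, with value $F>0$. If $\Pi=(I\pm W_u)/2$ satisfies $\tr(\Pi\sigma)<F/6$, then $\Pi\ket\varphi=0$.
\end{lemma}
\begin{proof}
If $\Pi\ket\varphi=\ket\varphi$, then $\tr(\Pi\sigma)\ge F$. If $u\notin\weyl(\ket\varphi)$, then $\ket{\varphi_1}=\sqrt2\,\Pi\ket\varphi$ and $\ket{\varphi_2}=\sqrt2(I-\Pi)\ket\varphi$ are stabilizer states, so
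\[
\sqrt{2F}=\left\|\sigma^{1/2}(\ket{\varphi_1}+\ket{\varphi_2})\right\|\le\sqrt{\tr(\Pi\sigma)}+\sqrt F.
\]
This gives $\tr(\Pi\sigma)\ge(\sqrt2-1)^2F>F/6$. Only the case $\Pi\ket\varphi=0$ remains.
\end{proof}

\section{Non-Adaptive Stabilizer State Approximation}

We first build a short list of Lagrangian subspaces that contains $S$. We then turn each subspace into a few candidate states and select the best candidate. Since $\FS(\rho)\ge2^{-n}$ for every $\rho$, we may assume that $\tau\ge2^{-n}$, and so $L=O(n)$.

\subsection{A Few Samples Isolate the Clique}

For a tuple $B=(b_0,\dots,b_j)$ of elements of $\F_2^{2n}$, define its \emph{neighborhood} to be
\[
N(B)\coloneqq\{x:[x+b_0,\,b_i+b_0]=0\text{ for all }i\}.
\]
Call $B$ \emph{good} if its entries lie in $A$ and $t(N(B)\setminus A)\le\gamma/4$. Because $S$ is isotropic, a good tuple has $A\subseteq N(B)$.

\begin{lemma}\label{lem:seed}
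There is an $\ell_0=O(L)$ such that, with probability at least $0.99$, a batch of $\lceil200\ell_0/\gamma\rceil$ Bell samples contains a good tuple of length at most $\ell_0$.
\end{lemma}
\begin{proof}
We select the tuple from an infinite stream of samples in two phases. Let $U$ be as in Lemma \ref{lem:chang}, and choose $j=O(L)$ with $(3/4)^j\le\gamma/800$.

In the first phase, let $B=(b_0,\dots,b_j)$ consist of the first $j+1$ samples that lie in $A$. These are independent with law $\nu$. Fix $a\in A$ and $x\notin a+U$, and set $u=x+a$. Both $a+b_0$ and $b_i+b_0$ lie in $S$, so $[x+b_0,b_i+b_0]=[u,b_i]+[u,b_0]$. As $\bias(u)\le1/2$, we get $\Pr[x\in N(B)]\le(3/4)^j$. By Markov's inequality, with probability at least $0.995$,
\begin{equation}\label{eq:far}
t\big(N(B)\setminus(a+U)\big)\le\gamma/4.
\end{equation}

In the second phase, consider the subspace $U_B=\{u\in U:[u,b_i+b_0]=0\text{ for all }i\}$, which contains $S$. While $U_B\ne S$, fix $u\in U_B\setminus S$, wait for a sample $b\in A$ with $[u,b+b_0]=1$, and append it to $B$. Each such step lowers $\dim U_B$, so there are at most $11L$ steps. At the end $N(B)\cap(a+U)=b_0+U_B=A$. Appending entries preserves (\ref{eq:far}), so $B$ is good whenever (\ref{eq:far}) held.

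The tuple has length at most $\ell_0=j+1+11L$. By Lemma \ref{lem:coset}, the expected wait for each entry is at most $1/\gamma$. By Markov's inequality, the total wait exceeds $200\ell_0/\gamma$ with probability at most $0.005$.
\end{proof}

\begin{proposition}\label{prop:list}
From $O(n/\tau^2)$ Bell samples one can compute, in time $n^32^{O(L^2)}$, a list of $2^{O(L^2)}$ Lagrangian subspaces that contains $S$ with probability at least $0.97$.
\end{proposition}
\begin{proof}
Draw independent batches $\mathcal X,\mathcal Y,\mathcal Z$ of sizes
\[
|\mathcal X|=\lceil200\ell_0/\gamma\rceil,\qquad|\mathcal Y|=\lceil(n+5)/\gamma\rceil,\qquad|\mathcal Z|=\lceil12\ln(100|\mathcal Y|)/\gamma\rceil.
\]
For every tuple $B$ of at most $\ell_0$ elements of $\mathcal X$, do the following. \emph{Accept} $y\in\mathcal Y$ if less than a $\gamma/2$ fraction of the samples $z\in\mathcal Z$ satisfy
\begin{equation}\label{eq:test}
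z\in N(B)\quad\text{and}\quad[y+b_0,\,z+b_0]=1.
\end{equation}
If the span of $\{y+b_0:y\text{ is accepted}\}$ is Lagrangian, add it to the list. There are $2^{O(L^2)}$ tuples, and each takes time $n^3\poly(1/\tau)$.

With probability at least $0.99$, the batch $\mathcal X$ contains a good tuple. Fix one, $B$, as a function of $\mathcal X$ alone. If $y\in A$, then (\ref{eq:test}) forces $z\in N(B)\setminus A$, so it holds with probability at most $\gamma/4$. If $y\notin A$, then $y+b_0\notin S$, and (\ref{eq:test}) holds with probability at least $\gamma$ by Lemma \ref{lem:coset}. Chernoff's bound shows that each $y$ is misclassified with probability at most $e^{-\gamma|\mathcal Z|/12}$. So, with probability at least $0.99$, the accepted samples are exactly those in $A$.

Finally, if $\{y+b_0:y\in\mathcal Y\cap A\}$ does not span $S$, then some $u\notin S$ is orthogonal to this set. There are fewer than $2^n$ choices of $u+S$. By Lemma \ref{lem:coset} and a union bound, this event has probability at most $2^n(1-\gamma)^{|\mathcal Y|}\le0.01$.
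\end{proof}

\subsection{Measuring the Signs in Advance}

\begin{proposition}\label{prop:signs}
There are a non-adaptive experiment consisting of $O(n/\tau^2)$ single-copy Clifford measurements, and a classical decoder, with the following properties. Given the data and any Lagrangian subspace, the decoder outputs $O(1/\tau)$ stabilizer states in time $n^3\poly(1/\tau)$. For each fixed stabilizer state $\ket\phi$ with $\braket{\phi|\rho|\phi}\ge\tau$, the output on $S=\weyl(\ket\phi)$ includes $\ket\phi$ with probability at least $0.96$.
\end{proposition}
\begin{proof}
Let $\kappa=\lceil\log(100/\tau)\rceil$. If $n\le\kappa$, the decoder outputs the whole $S$-basis. Assume that $q\coloneqq n-\kappa\ge1$.

\emph{The experiment.} Choose a uniformly random isotropic subspace $H$ of dimension $q$, with a basis $h_1,\dots,h_q$. For each vector $g_j$ from Fact \ref{fact:code}, let
\[
H_j\coloneqq\Big\{\sum_ic_ih_i:c\cdot g_j=0\Big\}.
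\]
Repeat the following $R=\lceil2400/(c_0\tau^2)\rceil$ times for each $j$. Apply a Clifford $C_j$ that maps $H_j$ to the $Z$-strings on the last $q-1$ qubits, and measure those qubits. Then apply a uniformly random Clifford to the other $\kappa+1$ qubits, and measure them too. This uses $JR=O(n/\tau^2)$ copies. Every $C_j$ can be taken to be one common circuit for $H$ followed by $O(n)$ CNOT gates.

\emph{Isolation.} Let $T=S\cap H^\perp$, and let $\Pi$ project onto the joint eigenspace of $\{W_s:s\in T\}$ that contains $\ket\phi$. This eigenspace is spanned by the $S$-basis states $W_u\ket\phi$ with $u\in T^\perp=S+H$.

A fixed nonzero vector lies in $H$ with probability $(2^q-1)/(4^n-1)\le2^{-n-\kappa}$. Hence $\Pr[S\cap H\ne0]\le2^{-\kappa}$, and $\Pr[u\in S+H]\le2^{-\kappa}$ for every $u\notin S$. The latter bound gives $\E[\tr(\Pi\rho)-\braket{\phi|\rho|\phi}]\le2^{-\kappa}$. By Markov's inequality, with probability at least $0.97$,
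\begin{equation}\label{eq:isolate}
S\cap H=0\qquad\text{and}\qquad\tr(\Pi\rho)-\braket{\phi|\rho|\phi}\le\tau/2.
\end{equation}
Fix such an $H$. Because $S^\perp\cap H=0$, the map $s\mapsto([s,h_i])_i$ from $S$ to $\F_2^q$ is onto. Its kernel $T$ has dimension $\kappa$.

\emph{Decoding.} The decoder outputs nothing if its input subspace meets $H$ nontrivially. Otherwise it tries all $2^\kappa$ joint eigenspaces of $T$ and outputs at most one state for each. We describe and analyze the trial for $\Pi$.

Choose an $S$-basis state $\ket{\phi_0}$ in the range of $\Pi$. Up to phase, $\ket\phi=W_h\ket{\phi_0}$ for some $h=\sum_iw_ih_i$, so it suffices to find $w$. For each $j$, find $s_j\in S$ with $([s_j,h_i])_i=g_j$, and let $P_j=\pm W_{s_j}$ be signed so as to fix $\ket{\phi_0}$. Then $P_j\ket\phi=(-1)^{w\cdot g_j}\ket\phi$. The operator $\Pi P_j$ is diagonal in the $S$-basis, with entries $\pm1$ on the range of $\Pi$ and $0$ elsewhere. So (\ref{eq:isolate}) implies
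\begin{equation}\label{eq:signal}
(-1)^{w\cdot g_j}\tr(\rho\,\Pi P_j)\ge\tau/2.
\end{equation}

We estimate this trace from the data. The isotropic subspace $T+\langle s_j\rangle$ has dimension $\kappa+1$, lies in $H_j^\perp$, and meets $H_j$ trivially. After conjugation by $C_j$, its generators are therefore independent commuting Paulis on the first $\kappa+1$ qubits, tensored with $Z$-strings on the rest. It follows that
\[
C_j\Pi P_jC_j^\dagger=\sum_{z\in\F_2^{q-1}}O_z\otimes\proj z,
\]
where each $O_z$ is the difference of the projectors onto two orthogonal stabilizer states. In particular $\tr O_z=0$ and $\tr O_z^2=2$. When the last $q-1$ qubits give the outcome $z$, use the estimator for $O_z$ from Fact \ref{fact:shadows}. Averaged over $z$, the result has mean $\tr(\rho\,\Pi P_j)$ and second moment at most $6$.

Guess $w\cdot g_j$ from the sign of the average of the $R$ estimates. By (\ref{eq:signal}) and Chebyshev's inequality, each guess is wrong with probability at most $24/(R\tau^2)\le c_0/100$. With probability at least $0.99$ there are at most $c_0J$ wrong guesses, and then Fact \ref{fact:code} recovers $w$.

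After $O(n^3)$ time for Gaussian elimination, a trial spends $O(\kappa n^2)$ time on each $j$ and $n\poly(\kappa)$ time on each outcome. The total is $n^3\poly(1/\tau)$.
\end{proof}

\subsection{The Algorithm}

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Non-Adaptive Stabilizer State Approximation}\label{alg:main}
\KwInput{$O(n/\tau^2+L^2/\eps^2)$ copies of $\rho$}
\KwPromise{$\FS(\rho)\ge\tau$}
\KwOutput{A stabilizer state of fidelity at least $\FS(\rho)-\eps$, with probability at least $0.9$}
Take $O(n/\tau^2)$ Bell samples, run the experiment of Proposition \ref{prop:signs}, and make $O(L^2/\eps^2)$ further random Clifford measurements.\;
Compute the list of Lagrangian subspaces from Proposition \ref{prop:list}.\;
Run the decoder of Proposition \ref{prop:signs} on each subspace. The candidates are all of its outputs, together with $\ket{0^n}$.\;
Estimate the fidelity of each candidate to within $\eps/2$ using Fact \ref{fact:shadows}.\;
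\Return{the candidate with the largest estimate.}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm \ref{alg:main} is non-adaptive and solves $(\tau,\eps)$-approximation with $O(n/\tau^2+L^2/\eps^2)$ copies and $n^32^{O(L^2)}/\eps^2$ time, where $L=\lceil\log(2/\tau)\rceil$.
\end{theorem}
\begin{proof}
All measurements occur in the first line, and none depends on an outcome. The list contains $S$ except with probability $0.03$. The decoder on the fixed input $S$ outputs $\ket\phi$ except with probability $0.04$. We need no guarantee for the other subspaces.

There are $K=2^{O(L^2)}$ candidates, and they are independent of the last group of measurements. So all estimates are accurate except with probability $0.01$. If none of these failures occurs, the output has fidelity at least $\braket{\phi|\rho|\phi}-\eps$. The resource bounds follow from the two propositions and Fact \ref{fact:shadows}.
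\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\eps<\tau/2$. Suppose that an algorithm solves $(\tau,\eps)$-approximation for mixed states by applying $m$ non-adaptively chosen POVMs, each to at most two fresh copies. Then $m\ge n/(30\tau^2)$.
\end{theorem}
\begin{proof}
Let $\omega=I/2^n$, let $\phi=\proj\phi$ be a uniformly random stabilizer state, and give the algorithm $\rho=\tau\phi+(1-\tau)\omega$. Distinct stabilizer states have fidelity at most $1/2$, so $\phi$ is the only valid output. Fix the algorithm's random choices so that it succeeds with probability at least $2/3$ on average over $\phi$. There are $2^n\prod_{j=1}^n(2^j+1)\ge2^{(n^2+3n)/2}$ stabilizer states. By Fano's inequality, the outcomes have mutual information at least $(n^2/3)\ln2$ nats with $\phi$. The outcomes are independent given $\phi$, so it suffices to show that each carries at most $6n\tau^2$ nats.

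Fix a POVM $\{M_e\}$, which we may take to act on two copies. Let $P,Q,P_1,P_2,P_{12}$ be its outcome distributions on $\rho\otimes\rho$, $\omega\otimes\omega$, $\phi\otimes\omega$, $\omega\otimes\phi$, and $\phi\otimes\phi$, respectively. The information in the outcome is at most $\E_\phi\KL(P\|Q)$. Expanding $\rho\otimes\rho$ gives
\[
P=(1-\tau^2)P'+\tau^2P_{12},\qquad\text{where }P'=Q+\frac\tau{1+\tau}(P_1+P_2-2Q)
\]
is a probability distribution. Now use convexity, the inequality $\KL\le\chi^2$, and $P_{12}\le4^nQ$:
\[
\KL(P\|Q)\le2\tau^2\big(\chi^2(P_1\|Q)+\chi^2(P_2\|Q)\big)+2n\tau^2\ln2.
\]
Put $M_e'=2^{-n}\tr_2M_e$, which is positive semidefinite. Stabilizer states form a $2$-design, so
\[
\E_\phi P_1(e)^2=\frac{(\tr M_e')^2+\tr((M_e')^2)}{2^n(2^n+1)}\le2Q(e)^2.
\]
Hence $\E_\phi\chi^2(P_1\|Q)\le1$, and likewise for $P_2$. The information is at most $\tau^2(4+2n\ln2)\le6n\tau^2$.
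\end{proof}

\begin{corollary}\label{cor:free}
With no promise on $\rho$, one can non-adaptively find a stabilizer state of fidelity at least $\FS(\rho)-\eps$, and estimate $\FS(\rho)$ to within $\eps$, with probability at least $0.9$. This takes $O((n+\log^2(2/\eps))/\eps^2)$ copies and $n^3(2/\eps)^{O(\log(2/\eps))}$ time. For $2^{-\sqrt n}\le\eps\le1/3$, the non-adaptive two-copy complexity of finding such a state is $\Theta(n/\eps^2)$.
\end{corollary}
\begin{proof}
Run Algorithm \ref{alg:main} with $\tau=\eps$, and also report the largest estimate, or $0$ if it is negative. If $\FS(\rho)\ge\eps$, the proof of Theorem \ref{thm:main} applies. Otherwise every stabilizer state is a valid output, and accurate estimates put the reported value in $[0,\FS(\rho)+\eps/2]$. For the lower bound, take $\tau=3\eps$ in Theorem \ref{thm:lower}.
\end{proof}

\section{Approximation With Limited Quantum Memory}\label{sec:memory}

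In this section $\tau$ is a fixed constant, and implied constants may depend on it. We begin with a classical problem.

\subsection{Subspaces From Vanishing Polynomials}

We identify functions on $\F_2^v$ with multilinear polynomials. The first lemma is a coarse version of the fact that low-degree Reed--Muller codes correct random erasures near capacity \cite{ASW15}. We prove it by a standard leading-monomial count.

\begin{lemma}\label{lem:interpolate}
Let $1\le d\le v/4$ and $D=\sum_{i\le d}\binom vi$. Draw independent uniform points of $\F_2^v$ until no nonzero polynomial of degree at most $d$ vanishes on all of them. The expected number of points is at most $3D$.
\end{lemma}
\begin{proof}
Suppose that the polynomials of degree at most $d$ vanishing on the points so far form a space of dimension $j\ge1$. Let $G$ be the union of their supports, and let $p=|G|/2^v$. A new point in $G$ lowers $j$ by one. We claim that $p\ge\sqrt{j/(2D)}$. The expectation is then at most $\sum_{j=1}^D\sqrt{2D/j}\le3D$.

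Use the graded lexicographic order, and write $w_B=\prod_{i\in B}w_i$. The space has $j$ distinct leading monomials. Let $\mathcal U$ be the family of all supersets of their index sets. If $f$ has leading monomial $w_B$ and $B'\supseteq B$, then the multilinear reduction of $w_{B'\setminus B}f$ has leading monomial $w_{B'}$. Indeed, multiplication preserves the order, and reduction can only lower the other monomials. We obtain $|\mathcal U|$ linearly independent functions supported on $G$, so $|\mathcal U|\le p2^v$.

Let $B_1,B_2$ be independent uniform subsets of $\{1,\dots,v\}$. Since $\mathcal U$ is upward closed, $\Pr[B_1\cap B_2\in\mathcal U]\le p^2$. Upward closure also implies that the fraction $p_i$ of $i$-element sets lying in $\mathcal U$ is nondecreasing in $i$. In particular $j/D\le p_d$. The size of $B_1\cap B_2$ is binomial with mean $v/4\ge d$, so it is at least $d$ with probability at least $1/2$. Therefore $p^2\ge p_d/2\ge j/(2D)$.
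\end{proof}

\begin{proposition}\label{prop:form}
Let $V\subseteq\F_2^N$ be an unknown subspace of codimension at least $r\ge1$, and let $\mu$ be any distribution with $\mu(x)\ge\alpha/|V|$ for all $x\in V$. Put $d=\lceil11N/(\alpha r)\rceil$. Given $\alpha$, $r$, and samples from $\mu$, one can output in time $(2N)^{O(d)}$ a nonzero linear form that vanishes on $V$ with probability at least $(\alpha/2)^{4d}/N$.
\end{proposition}
\begin{proof}
We may regard each sample as being \emph{clean}, meaning uniform on $V$, independently with probability $\alpha$. Guess $v=\dim V$, correctly with probability $1/N$. If $v<4d$, draw $v$ samples and output a nonzero linear form vanishing on them. They are clean and span $V$ with probability at least $\alpha^v/4$, which suffices.

Now suppose that $v\ge4d$, and let $D=\sum_{i\le d}\binom vi$. Draw $m=\lceil6D/\alpha\rceil$ samples. Compute a basis of the space $\mathcal I$ of polynomials on $\F_2^N$ of degree at most $d$ that vanish on all of them. Draw further samples $y_1,\dots,y_{d-1}$, and apply the linear operator
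\[
\Delta\coloneqq\Delta_{y_1}\cdots\Delta_{y_{d-1}},\qquad\text{where }\Delta_yf(x)=f(x+y)+f(x),
\]
to each basis element. Every result has degree at most $1$. Output one that is a nonzero linear form, or an arbitrary nonzero form if there is none. All of this takes time $(2N)^{O(d)}$.

By Lemma \ref{lem:interpolate}, the clean samples determine polynomials of degree at most $d$ on $V$ after at most $3D/\alpha$ draws in expectation. So, with probability at least $1/2$, every $f\in\mathcal I$ vanishes on all of $V$. Independently, the $y_i$ are all clean with probability $\alpha^{d-1}$. When both events occur, every $\Delta f$ with $f\in\mathcal I$ vanishes on $V$, and in particular has no constant term. It remains to show that $\Delta$ is likely to be nonzero on $\mathcal I$.

Choose linear coordinates $(w,z)$ in which $V=\{z=0\}$. Consider the polynomials
\[
f(w,z)=\sum_{i=1}^rz_if_i(w),
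\]
where each $f_i$ is multilinear and homogeneous of degree $d-1$. They form a space of dimension $r\binom v{d-1}$. Since $d\le v/4$, we have $\binom v{i-1}\le\frac13\binom vi$ for $1\le i\le d$. Hence $D\le\frac32\binom vd\le\frac{3N}{2d}\binom v{d-1}$, and
\[
m\le\frac{7D}\alpha\le\frac{21N}{2\alpha d}\binom v{d-1}<r\binom v{d-1}.
\]
So $\mathcal I$ contains a nonzero $f$ of this form, wherever the $m$ samples fall. Fix one, and fix $i$ with $f_i\ne0$.

For $y_1,\dots,y_{d-1}\in V$, the coefficient of $z_i$ in $\Delta f$ is the constant $\Delta f_i$, which is a multilinear form in $y_1,\dots,y_{d-1}$. This form equals $1$ on the unit vectors indexing any monomial of $f_i$, so it is nonzero. Fixing its arguments one at a time shows that it equals $1$ on uniform inputs with probability at least $2^{-(d-1)}$. The overall success probability is at least $(\alpha/2)^{d-1}/(2N)$.
\end{proof}

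\subsection{Finding One Stabilizer}

We apply Bell measurements to only some of the qubits, as is common in learning with bounded memory (see, e.g., \cite{CGY24}). Let $\ell$ and $\alpha$ be the constants from Lemma \ref{lem:smooth}.

\begin{lemma}\label{lem:quotient}
Let $H$ be a known isotropic subspace. With $n-\dim H$ qubits of memory and $2\ell$ copies of $\rho$, one can sample in polynomial time from a distribution $\mu_H$ on $\F_2^{2n}/H$ that gives mass at least $\alpha/|V|$ to each point of $V=(S+H)/H$. The linear forms vanishing on $V$ are the maps $[\,\cdot\,,u]$ with $u\in S\cap H^\perp$.
\end{lemma}
\begin{proof}
Let $\mu_H$ be the law of a sum of $\ell$ Bell samples, modulo $H$. The bound on its masses follows from Lemma \ref{lem:smooth}, and the last claim holds because $(S+H)^\perp=S\cap H^\perp$.

To sample from $\mu_H$, first apply to each copy a Clifford that maps $H$ to the $Z$-strings on the last $\dim H$ qubits. By Fact \ref{fact:covariance}, its effect on the sum can be undone classically, since the shifts cancel for even $\ell$. Reducing $(a,b)$ modulo $H$ now discards the bits $b_i$ on those qubits. The bit $a_i$ is the outcome of measuring $Z\otimes Z$ on the $i$th pair, which we obtain by measuring the two qubits separately. Only the other $n-\dim H$ qubits of the first copy have to be stored.
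\end{proof}

Without memory, $H$ must be Lagrangian, and we need $S\cap H$ to be large. The next lemma uses the update step of \cite{BEGMS}.

\begin{lemma}\label{lem:walk}
For $1\le r\le n$, a polynomial-time single-copy procedure outputs a Lagrangian $H$ that satisfies $\dim(S\cap H)\ge r$ with probability at least $(\alpha/12)^r$.
\end{lemma}
\begin{proof}
A step from a Lagrangian $H$ draws $x+H\sim\mu_H$. If $x\in H$, it does nothing. Otherwise $H_0=H\cap x^\perp$ is a hyperplane of $H$ that depends only on $x+H$. The step replaces $H$ by a uniform choice among the three Lagrangians containing $H_0$.

Suppose that $H\ne S$. By Lemma \ref{lem:quotient}, with probability at least $\alpha/2$ we have $x+H=s+H$ for some $s\in S\setminus H$. In that case $H_0=H\cap s^\perp$ contains $S\cap H$. One of the three choices is then $H_0+\langle s\rangle$, which raises $\dim(S\cap H)$ by one. So each step makes progress with probability at least $\alpha/6$.

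Start from any $H$, and take a number of steps chosen uniformly from $\{0,\dots,r\}$. With probability at least $(\alpha/6)^r/(r+1)\ge(\alpha/12)^r$, this number is $\max\{0,r-\dim(S\cap H)\}$ and every step makes progress.
\end{proof}

For $n\ge2$ and $0\le k\le n$, with the convention $n/0=\infty$, define
\[
\beta(n,k)\coloneqq\min\left\{\sqrt{n\log n},\ \frac nk\log n\right\}.
\]

\begin{corollary}\label{cor:one}
There is an $M=2^{O(\beta(n,k))}$, with $M\ge n$, for which the following holds. Given copies of a state on $1\le n'\le n$ qubits with stabilizer fidelity at least $\tau$, an algorithm with $k$ qubits of memory outputs a nonzero $u\in\F_2^{2n'}$ in time $M$. For any fixed closest stabilizer state $\ket\varphi$, we have $u\in\weyl(\ket\varphi)$ with probability at least $1/M$.
\end{corollary}
\begin{proof}
Write $S'=\weyl(\ket\varphi)$. If $k\ge\sqrt{n\log n}$, take $r=\min\{k,n'\}$ and any isotropic $H$ of dimension $n'-r$. Then $\dim(S'\cap H^\perp)\ge r$. Otherwise, take $r=\min\{\lceil\sqrt{n\log n}\rceil,n'\}$ and obtain $H$ from Lemma \ref{lem:walk}. The same inequality then holds with probability $2^{-O(r)}$.

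In both cases, apply Proposition \ref{prop:form} to $\mu_H$, and use Lemma \ref{lem:quotient} to read the resulting form as a label $u$. Here $N\le2n'$ and $d=O(n'/r)$, so $d\log(2N)=O(\beta(n,k))$.
\end{proof}

\subsection{The Algorithm}

We fix one stabilizer in each round. A blind guess in every round would be too costly, so we guess only when Lemma \ref{lem:light} certifies no choice. Each such guess removes a constant amount of trace, and so there are only $O(1)$ of them. Given a Clifford $C$ and an integer $j$, define the unnormalized state
\[
\sigma\coloneqq(\bra{0^j}\otimes I)\,C\rho C^\dagger\,(\ket{0^j}\otimes I).
\]

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Generating One Candidate With $k$ Qubits of Memory}\label{alg:memory}
\KwInput{Copies of $\rho$, received one at a time}
\KwPromise{$\ket\phi$ is a closest stabilizer state, with fidelity at least $\tau$}
\KwOutput{$\ket\phi$, with probability at least $M^{-O(1)}$}
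Set $C=I$ and $\lambda=\lceil M\ln(6n)\rceil$.\;
\For{$j=0,\dots,n-1$}{
Apply Corollary \ref{cor:one} to $\sigma/\tr\sigma$ independently $\lambda$ times, obtaining $u_1,\dots,u_\lambda$.\;
For each of the $2\lambda$ projectors $\Pi=(I\pm W_{u_i})/2$, estimate $\tr(\Pi\sigma)$ to within $\tau/24$.\;
If some estimate is below $\tau/12$, choose that $\Pi$. Otherwise choose $\Pi$ uniformly from the $2\lambda$ projectors.\;
Append to $C$ a Clifford on the last $n-j$ qubits that conjugates $I-\Pi$ to $\proj0\otimes I$.\;
}
\Return{$C^\dagger\ket{0^n}$.}
\end{algorithm}

\medskip
To prepare $\sigma/\tr\sigma$, apply $C$ to a fresh copy and measure its first $j$ qubits, retrying until the outcome is $0^j$. This does not touch the memory. We abort the run if any preparation fails more than $c_1\log M$ times, for a large constant $c_1$. To estimate $\tr(\Pi\sigma)$, we apply $C$ to $O(\log M)$ fresh copies and record how often the outcome $0^j$ is followed by the outcome $\Pi$.

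\begin{theorem}\label{thm:memory}
Fix $\tau>0$. For $n\ge2$ and $0\le k\le n$, there is an algorithm for $(\tau,\eps)$-approximation with $k$ qubits of memory whose time and copy complexities are $2^{O(\beta(n,k))}/\eps^2$. It uses only Clifford gates and computational basis measurements.
\end{theorem}
\begin{proof}
Say that a run of Algorithm \ref{alg:memory} is \emph{on track} after $j$ rounds if $C\ket\phi=\ket{0^j}\otimes\ket\varphi$ for some $\ket\varphi$. In this case $\ket\varphi$ is a stabilizer state with $\braket{\varphi|\sigma|\varphi}=\FS(\rho)$. It is a maximizer for $\sigma$, because any competitor $\ket{\varphi'}$ gives a stabilizer state $C^\dagger(\ket{0^j}\otimes\ket{\varphi'})$. Moreover $\tau\le\tr\sigma\le1$, so Corollary \ref{cor:one} applies to $\sigma/\tr\sigma$.

Consider a round that starts on track. With suitable constants, each of the following has probability at most $1/(6n)$: the round aborts; no $u_i$ lies in $\weyl(\ket\varphi)$; some estimate is inaccurate. Suppose that none of them happens. The round lowers $\tr\sigma$ by $\tr(\Pi\sigma)$, and it ends on track if $\Pi\ket\varphi=0$. There are two cases.
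\begin{itemize}
\item Some estimate is below $\tau/12$. Then the chosen projector has $\tr(\Pi\sigma)<\tau/8$, and Lemma \ref{lem:light} gives $\Pi\ket\varphi=0$.
\item No estimate is below $\tau/12$. Then every choice lowers the trace by at least $\tau/24$, and the random choice has $\Pi\ket\varphi=0$ with probability at least $1/(2\lambda)$.
\end{itemize}
By backward induction on $j$, a run that is on track after $j$ rounds outputs $\ket\phi$ with probability at least
\[
\left(1-\frac1{2n}\right)^{n-j}(2\lambda)^{-24\tr(\sigma)/\tau}.
\]
At $j=0$ this is at least $\frac12(2\lambda)^{-24/\tau}=M^{-O(1)}$.

Each run takes time $M^{O(1)}$. After $M^{O(1)}$ independent runs, the outputs include $\ket\phi$ with probability at least $0.99$. We select among them using Fact \ref{fact:shadows}, which needs no memory, exactly as in Theorem \ref{thm:main}. The total cost is $M^{O(1)}/\eps^2$.
\end{proof}

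\section{Discussion and Open Problems}

The main remaining question is whether single-copy measurements achieve polynomial time at every constant fidelity. Our algorithm balances the cost $2^{O(r)}$ of the walk against the cost $n^{O(n/r)}$ of finding a linear form, so a better dependence on $r$ in either step would improve Theorem \ref{thm:memory}. Conversely, could a hardness assumption for noisy subspace learning \cite{DKL09} rule out polynomial time for all single-copy measurements, including non-Clifford ones?

We have not optimized the dependence on $\tau$ in Theorem \ref{thm:memory}. Because of Lemma \ref{lem:smooth}, the constant in the exponent is $2^{\poly(1/\tau)}$. It would also be interesting to keep the subexponential running time while using only polynomially many copies.

Finally, the hard instances in Theorem \ref{thm:lower} are mixed, and the bound concerns only non-adaptive two-copy measurements. We have not determined the complexity in that model for pure inputs, or whether the term $\log^2(2/\tau)/\eps^2$ in Theorem \ref{thm:main} is necessary there.

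\begin{thebibliography}{BEGMS26}
\small
\bibitem[ADGG26]{ADGG} S.~Arunachalam, A.~Dutt, S.~Grewal, and A.~Gupte. Marton's conjecture in polynomial time. arXiv:2609.20771, 2026.

\bibitem[AKS98]{AKS98} N.~Alon, M.~Krivelevich, and B.~Sudakov. Finding a large hidden clique in a random graph. \emph{Random Structures \& Algorithms} 13, 1998.

\bibitem[ASW15]{ASW15} E.~Abbe, A.~Shpilka, and A.~Wigderson. Reed--Muller codes for random erasures and errors. \emph{IEEE Transactions on Information Theory} 61, 2015.

\bibitem[BEGMS26]{BEGMS} L.~Bittel, J.~Eisert, W.~Gong, A.~A.~Mele, and L.~Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031, 2026.

\bibitem[CDV21]{CDV21} A.~Chen, A.~De, and A.~Vijayaraghavan. Learning a mixture of two subspaces over finite fields. \emph{ALT}, 2021. arXiv:2010.02841.

\bibitem[CGY24]{CGY24} S.~Chen, W.~Gong, and Q.~Ye. Optimal tradeoffs for estimating Pauli observables. \emph{FOCS}, 2024.

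\bibitem[CGYZ25]{CGYZ} S.~Chen, W.~Gong, Q.~Ye, and Z.~Zhang. Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation. \emph{STOC}, 2025. arXiv:2408.06967.

\bibitem[Cha02]{Cha02} M.-C.~Chang. A polynomial bound in Freiman's theorem. \emph{Duke Mathematical Journal} 113, 2002.

\bibitem[DKL09]{DKL09} Y.~Dodis, Y.~T.~Kalai, and S.~Lovett. On cryptography with auxiliary input. \emph{STOC}, 2009.

\bibitem[GIKL24]{GIKL} S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang. Improved stabilizer estimation via Bell difference sampling. \emph{STOC}, 2024. arXiv:2304.13915.

\bibitem[GLPS12]{GLPS12} A.~C.~Gilbert, Y.~Li, E.~Porat, and M.~J.~Strauss. Approximate sparse recovery: Optimizing time and measurements. \emph{SIAM Journal on Computing} 41, 2012.

\bibitem[HKP20]{HKP20} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 2020.

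\bibitem[IMR14]{IMR14} R.~Impagliazzo, C.~Moore, and A.~Russell. An entropic proof of Chang's inequality. \emph{SIAM Journal on Discrete Mathematics} 28, 2014.

\bibitem[Jus72]{Jus72} J.~Justesen. A class of constructive asymptotically good algebraic codes. \emph{IEEE Transactions on Information Theory} 18, 1972.

\bibitem[Mon17]{Mon17} A.~Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.

\bibitem[VMS05]{VMS05} R.~Vidal, Y.~Ma, and S.~Sastry. Generalized principal component analysis (GPCA). \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 27, 2005.
\end{thebibliography}

\end{document}
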